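# The Threshold √3/2 for Recovery of Decaying Sparse Signals via Orthogonal Matching Pursuit with Normalized Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Fang and Liu showed that orthogonal matching pursuit (OMP) recovers a $K$-sparse signal $x$ in $K$ iterations if the restricted isometry constant satisfies $\delta_{K+1}<\sqrt2/2$ and the largest $l_1/l_2$ ratio $R(x)$ of a subvector of $x$ is small enough. We study how far this result can be improved by scaling the columns of the sensing matrix. If the columns are normalized, recovery holds for every $\delta_{K+1}<\sqrt3/2$ under an explicit bound on $R(x)$ that does not depend on $K$. For $K\ge2$, we construct a matrix with $\delta_{K+1}=\sqrt3/2$ for which every scaling of the columns fails on signals of arbitrarily fast decay. For unit-norm columns and $K\ge3$, our bound on $R(x)$ is exactly optimal when $0.85\le\delta_{K+1}<\sqrt3/2$. For unit-norm columns, $K\ge2$ and $R(x)$ sufficiently close to one, we also find, for every $0<\delta_{K+1}<\sqrt3/2$, the exact worst-case minimum magnitude needed for support recovery under $l_2$ bounded noise with the usual residual stopping rule.**

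***Index Terms*—Compressed sensing, orthogonal matching pursuit, restricted isometry property, column normalization, strongly-decaying signals**

## I. Introduction

### A. Overview

Orthogonal matching pursuit (OMP) [2] is a greedy method for finding the support of a $K$-sparse signal $x\in\mathbb C^N$ from measurements

$$y=Ax+v,\tag{1}$$

where $A=[\alpha_1,\dots,\alpha_N]\in\mathbb C^{n\times N}$ and $v$ is noise. Table I states the algorithm with fixed positive weights $d_i$, which amounts to rescaling the columns of $A$. By *OMP* we mean the case $d_i=1$, and by *normalized OMP* the case $d_i=1/\|\alpha_i\|_2$.

**TABLE I. OMP with Column Weights**

| Step | Operation |
|---|---|
| Start | $k=0$, $\Lambda_0=\varnothing$, $r^0=y$ |
| Select | Unless the stopping rule is met, choose $i$ maximizing $d_i\lvert\langle r^k,\alpha_i\rangle\rvert$ |
| Update | Put $\Lambda_{k+1}=\Lambda_k\cup\{i\}$, let $r^{k+1}$ be the least-squares residual of $y$ on these columns, increase $k$ and repeat |
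| Output | $\Lambda_k$ and the least-squares coefficients |

In the noiseless case, the algorithm *recovers* $x$ if its first $|\mathrm{supp}(x)|$ selections form $\mathrm{supp}(x)$, however ties are broken. Otherwise it *fails*. The same convention on ties applies with noise.

The restricted isometry constant (RIC) $\delta_{K+1}$ is the least $\delta$ such that

$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$

for all $(K+1)$-sparse $z$. Following Liu, Fang and Liu [1], we measure the decay of $x\ne0$ by

$$R(x)=\max_{\varnothing\ne T\subset\mathrm{supp}(x)}\frac{\|x_T\|_1}{\|x_T\|_2}.$$

### B. Existing Results

For arbitrary $K$-sparse signals, the sharp recovery condition is $\delta_{K+1}<1/\sqrt{K+1}$ [3]. Noisy versions are given in [1], [4].

For signals that decay fast enough, a constant bound suffices. Davenport and Wakin [5] obtained $\delta_{K+1}<1/3$, Xu [6] obtained $\sqrt2-1$, and Wen *et al.* [7] obtained $\sqrt2/2$. By [1, Theorem 3], OMP recovers $x$ if

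$$\delta_{K+1}<\frac{\sqrt2}{2},\qquad R(x)<\frac{\sqrt{1-\delta_{K+1}^2}}{\delta_{K+1}};\tag{2}$$

see also [7, Theorem 1]. No rate of decay permits $\delta_{K+1}\ge\sqrt2/2$ over the class of all matrices [7, Theorem 4]. That class allows columns of unequal lengths, whereas OMP is commonly run with normalized columns.

For unit-norm columns, Chang and Wu [8] analyzed OMP through angles between compressed sparse vectors. Herzet *et al.* [9] found the sharp coherence bound $1/K$ for decaying signals. Soussen *et al.* [10] showed that OMP can fail in its last iteration, while orthogonal least squares (OLS) cannot under a full-rank assumption. Kim, Wang and Shim [11] found the optimal RIC for OLS on unrestricted signals. To our knowledge, no RIC guarantee beyond $\sqrt2/2$ was available for $K$ iterations of OMP on decaying signals with $K\ge2$.

### C. Paper Contribution

In the noiseless case, we show that normalization raises the threshold in (2) to $\sqrt3/2$. For $K\ge2$, no choice of weights raises it further, even if the weights depend on the whole matrix. For unit-norm columns and $K\ge3$, we give the best bound on $R(x)$ in closed form for $0.85\le\delta_{K+1}<\sqrt3/2$, and to within $0.012$ for $0.8\le\delta_{K+1}<0.85$.

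In the noisy case, we prove support recovery for unit-norm columns throughout $\delta_{K+1}<\sqrt3/2$, under bounds on $R(x)$ and on the minimum magnitude. The magnitude bound is optimal when $K\ge2$ and $R(x)$ is sufficiently close to one.

Section II states the results, Section III proves them, and Section IV concludes.

*Notation:* We write $\langle f,g\rangle=g^*f$ and $x_{\min}=\min_{i\in\mathrm{supp}(x)}|x_i|$. The span of the columns indexed by $S$ is $H_S$. The orthogonal projection onto it is $P_S$, and $P_S^\perp=I-P_S$. Vector norms without a subscript are Euclidean.

## II. Main Results

For $0<\delta<\sqrt3/2$, define

$$\gamma=\sqrt{1-\delta^2},\quad \omega=\frac{\sqrt{1+4\delta^2}-1}{2},\quad \sigma=\frac{1-2\omega}{(1-\omega)^{3/2}},\quad \tau=\frac{1-2\omega}{\gamma\sqrt\omega}.$$

Then $0<\omega<1/2$, $\delta^2=\omega+\omega^2$ and $\sigma=\tau/\sqrt{1+\tau^2}$. Both $\sigma$ and $\tau$ decrease with $\delta$. Put

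$$t_\delta=\begin{cases}\sigma,&\delta<0.85,\\ \tau,&\delta\ge0.85,\end{cases}\qquad\qquad \rho(t)=\frac{1+t}{\sqrt{1+t^2}}.$$

We have $0<t_\delta<1$, and $\rho$ increases from $1$ to $\sqrt2$ on $[0,1]$.

**Theorem 1:** Let $v=0$, and let $A$ have unit-norm columns and $\delta_{K+1}\le\delta<\sqrt3/2$. Then OMP recovers every $K$-sparse $x$ with

$$R(x)<\rho(t_\delta).\tag{3}$$

*Proof:* See Section III-A.

The next theorem allows unequal column norms. Its hypothesis concerns the RIC before normalization.

**Theorem 2:** Let $v=0$ and $\delta_{K+1}\le\delta<\sqrt3/2$. Then normalized OMP recovers every $K$-sparse $x$ with

$$R(x)<\rho\left(\sigma\sqrt{\frac{1-\delta}{1+\delta}}\right).$$

*Proof:* See Section III-A.

**Theorem 3:** Let $v=0$. In each case below, there is a real matrix with unit-norm columns and $\delta_{K+1}=\delta$ for which the conclusion holds for *every* choice of weights.

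(a) If $K\ge2$ and $\sqrt3/2\le\delta<1$, then for every $\rho_0>1$ the algorithm fails on a $2$-sparse $x$ with $R(x)<\rho_0$.

(b) If $K\ge3$ and $0.8\le\delta<\sqrt3/2$, the algorithm fails on a $3$-sparse $x$ with $R(x)\le\rho(\tau)$.

*Proof:* See Section III-B.

*Remark 1:* Theorems 2 and 3(a) show that $\sqrt3/2$ is the best threshold attainable by scaling columns, and that normalization attains it. For $K\ge3$ and $\delta\ge0.85$, Theorem 3(b) shows that even the strictness of (3) is necessary. For $0.8\le\delta<0.85$, we have $\tau<0.284$, so the remaining gap is

$$\rho(\tau)-\rho(\sigma)\le\tau-\sigma\le\tau^3/2<0.012.$$

For the noisy case, define

$$m=\min_{0\le\phi<\pi/2}\left(\frac{\gamma}{\cos\phi}-\sin\phi\right),\qquad \mu=\min\{m,\gamma/2\}.\tag{4}$$

Since $\sin\phi\cos\phi\le1/2$, we have $m\ge\gamma-1/2>0$. This is where the condition $\delta<\sqrt3/2$ comes from.

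**Theorem 4:** Let $\|v\|\le\varepsilon$ with $\varepsilon>0$, and let $A$ have unit-norm columns and $\delta_{K+1}\le\delta<\sqrt3/2$. Let $x$ be $K$-sparse with $R(x)\le\rho(\ell)$, where $0<\ell<t_\delta$. Then OMP with the stopping rule $\|r^k\|\le\varepsilon$ returns exactly $\mathrm{supp}(x)$ if

$$x_{\min}>\frac{\varepsilon}{\mu}\max\left\{1,\frac{\ell\,t_\delta}{t_\delta-\ell}\right\}.\tag{5}$$

For $\ell\le t_\delta/(1+t_\delta)$, this reads $x_{\min}>\varepsilon/\mu$, and it is optimal: for all such $\delta,\ell,\varepsilon$ and all $K\ge2$, support recovery fails for some admissible $A,x,v$ with $x_{\min}=\varepsilon/\mu$.

*Proof:* See Section III-C.

*Remark 2:* The result [1, Theorem 1] covers all sparse signals but needs $\delta_{K+1}<1/\sqrt{K+1}$. For decaying signals and arbitrary column norms, the magnitude required in [7, Theorem 3] diverges as $\delta_{K+1}\to\sqrt2/2$. At $\delta=\sqrt2/2$, the threshold $\varepsilon/\mu$ is about $3.6\,\varepsilon$.

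*Remark 3:* A signal is $q$-strongly-decaying [5] if each of its ordered nonzero magnitudes is at least $q$ times the next. We show in Section III-D that $q\ge1+1/t_\delta$ can replace (3). For $K\ge3$ and $\delta\ge0.8$, no $q\le1/\tau$ suffices. Thus, for unit-norm columns, $K\ge3$ and $\delta\ge0.85$, the critical decay rate lies in $[1/\tau,\,1+1/\tau]$. Here $\tau\sim2\sqrt6\,(\sqrt3/2-\delta)$ as $\delta\to\sqrt3/2$.

Theorem 1 is intended for large $\delta$. The following complement improves (2) for unit-norm columns on the whole range of (2).

**Proposition 1:** Let $v=0$, and let $A$ have unit-norm columns and $\delta_{K+1}\le\delta$. Then OMP recovers every $K$-sparse $x$ with

$$R(x)<\begin{cases}1/\delta,&0<\delta\le1/2,\\ 2\sqrt{(1-\delta)/\delta},&1/2\le\delta<4/5.\end{cases}$$

This bound is optimal at $\delta=4/(L+4)$ for $L=2,3$ and at $\delta=1/\sqrt L$ for integers $L\ge4$, provided that $K\ge L$.

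*Proof:* See Section III-E.

*Remark 4:* With $L=K$, these special values of $\delta$ are the OLS constants of [11]. The examples for $L\ge4$ are those of Mo and Shen [12]. Table II compares the bounds.

**TABLE II. Bounds on $R(x)$ for Unit-Norm Columns, $\delta_{K+1}\le\delta$ and $K\ge4$ (Rounded)**

| $\delta$ | Condition (2) | Sufficient here | Failure occurs at |
|---|---|---|---|
| $1/2$ | 1.732 | 2 | 2 |
| $2/3$ | 1.118 | 1.414 | 1.414 |
| $\sqrt2/2$ | none | 1.352 | 1.414 |
| $0.8$ | none | 1.228 | 1.235 |
| $0.85$ | none | 1.072 | 1.072 |

## III. Proof

We use three facts.

**(p1)** Multiplying columns by unimodular constants, and the corresponding entries of $x$ by their inverses, does not change the RIC or the selections of OMP.

**(p2)** Wielandt's inequality [13, Sec. 7.4] states that if a Hermitian matrix $G$ has spectrum in $[1-\delta,1+\delta]$, where $\delta<1$, and $z^*w=0$, then $|z^*Gw|^2\le\delta^2(z^*Gz)(w^*Gw)$. Hence, if $\delta_{K+1}\le\delta$ and $\Lambda,\Gamma$ are disjoint with $|\Lambda\cup\Gamma|\le K+1$, then

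$$|\langle f,g\rangle|\le\delta\|f\|\|g\|\qquad(f\in H_\Lambda,\ g\in H_\Gamma).\tag{6}$$

This is the angle bound used in [8]. It implies

$$\|P_\Lambda g\|\le\delta\|g\|,\qquad\|f+g\|\ge\gamma\|f\|.\tag{7}$$

Property (6) is unchanged when columns are rescaled.

**(p3)** Put

$$u=\frac{\omega}{1-\omega},\qquad c=\frac{\omega^2}{1-\omega},\qquad a=\frac{\gamma\sqrt\omega}{1-\omega},\qquad\beta=\frac\omega a.\tag{8}$$

Appendix II verifies that

$$a^2+c^2=\delta^2,\qquad a^2=u(1-c),\qquad a\tau=1-u,\qquad\beta=a-c\tau.\tag{9}$$

We now state four lemmas, which are proved in Appendix I. For nonempty $T\subset\mathrm{supp}(x)$, let $i(T)$ be an index of largest magnitude in $T$. Define

$$e_T=\|x_{T\setminus\{i(T)\}}\|_1,\qquad \Delta_t(x)=\min_T\big(|x_{i(T)}|-e_T/t\big).$$

**Lemma 1:** If $R(x)\le\rho(\ell)$ with $0<\ell<t\le1$, then $e_T\le\ell|x_{i(T)}|$ for every $T$, and

$$\Delta_t(x)\ge x_{\min}\min\{1,\ 1/\ell-1/t\}.$$

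In Lemmas 2 and 3, $i,j,l$ are distinct indices outside a set $S$, and

$$p=P_S^\perp(\alpha_i-\alpha_j),\qquad\kappa=\mathrm{Re}\langle p,\alpha_i\rangle.\tag{10}$$

We assume $|S|+2\le K+1$, and $|S|+3\le K+1$ in the assertions involving $l$.

**Lemma 2:** If $A$ has unit-norm columns and satisfies (6) with $0<\delta<\sqrt3/2$, then

$$\kappa\ge m\|p\|>0,\qquad\kappa\ge\sigma|\langle p,\alpha_l\rangle|.$$

**Lemma 3:** If $A$ has unit-norm columns and $\delta_{K+1}\le\delta$ with $0.85\le\delta<\sqrt3/2$, then $\kappa\ge\tau|\langle p,\alpha_l\rangle|$.

**Lemma 4:** Let $t=\sigma$ under the hypotheses of Lemma 2, or $t=\tau$ under those of Lemma 3. Suppose that $\|v\|\le\varepsilon$, where $\varepsilon\ge0$, and that $\Delta_t(x)>\varepsilon/m$. Whenever $\Lambda_k\subsetneq\mathrm{supp}(x)$, the next selection of OMP lies in $\mathrm{supp}(x)\setminus\Lambda_k$.

### A. Proofs of Theorems 1 and 2

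Under (3), choose $0<\ell<t_\delta$ with $R(x)\le\rho(\ell)$. Lemma 1 gives $\Delta_{t_\delta}(x)>0$. Lemma 4 with $\varepsilon=0$ and induction on $k$ prove Theorem 1.

Normalized OMP is OMP for the columns $\alpha_i/\|\alpha_i\|$ and the signal $\tilde x_i=\|\alpha_i\|x_i$. These columns still satisfy (6). Since $1-\delta\le\|\alpha_i\|^2\le1+\delta$, the hypothesis of Theorem 2 and Lemma 1 give

$$\|\tilde x_{T\setminus\{i(T)\}}\|_1<\sigma|\tilde x_{i(T)}|\quad\text{for every }T.$$

As $\sigma<1$, the index $i(T)$ is also the largest for $\tilde x$. Hence $\Delta_\sigma(\tilde x)>0$, and Lemma 4 proves Theorem 2. ∎

### B. Proof of Theorem 3

For any real $a,c$ with $a^2+c^2=\delta^2<1$, let

$$G(a,c)=\begin{bmatrix}1&0&c&a\\0&1&a&-c\\c&a&1&0\\a&-c&0&1\end{bmatrix},\qquad A=G(a,c)^{1/2}\oplus I_K.\tag{11}$$

Since $(G-I)^2=\delta^2I$, the matrix $G$ is positive definite with eigenvalues $1\pm\delta$. Its leading $3\times3$ submatrix has eigenvalues $1$ and $1\pm\delta$. Thus $A$ has unit-norm columns and $\delta_{K+1}=\delta$ for $K\ge2$. Any unit-norm matrix with RIC at most $\delta$ can replace $I_K$, so the examples can also be made underdetermined.

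The signed permutations

$$z\mapsto(z_3,z_4,z_1,z_2),\qquad z\mapsto(z_2,-z_1,-z_4,z_3)$$

preserve $z^TGz$ and generate a group acting transitively on the four indices. We may therefore assume that $d_3=\max\{d_1,d_2,d_3,d_4\}$.

If the algorithm fails for $y=\alpha_4$, we are done, because the corresponding signal is $1$-sparse and has $R=1$. Otherwise index $4$ is the unique first selection for this input. As in [10], we use a large coefficient to force that selection. Fix $t\in[0,1]$ and take

$$x=(1,t,0,M,0,\dots,0)^T.\tag{12}$$

By continuity, index $4$ is selected first for all large $M$. The correlations $h_i=\langle r^1,\alpha_i\rangle$ vanish for $i\ge4$, and

$$h_1=1-a^2+act,\qquad h_2=ac+(1-c^2)t,\qquad h_3=c+at.$$

For (a), take $c=1/2$, $a=\sqrt{\delta^2-1/4}$ and $t=0$. Then $h_1>0$ and

$$h_3-h_1=\delta^2-3/4\ge0.$$

Hence $d_3h_3\ge d_1h_1$, and an index outside the support $\{1,4\}$ can be selected. Also $R(x)\to1$ as $M\to\infty$.

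For (b), take $a,c$ from (8). Since $\delta\ge0.8$, we have $\omega\ge0.44$ and $c>1/3>\tau$. By (9),

$$h_3-h_1=a(1-c)(t-\tau),\qquad h_3-h_2=(c-t)(1-a)+c^2t.$$

For $\tau\le t\le1/3$, these differences are nonnegative and $h_1,h_2>0$. Thus the wrong index $3$ can be selected. Every subvector containing $M$ has $l_1/l_2$ ratio at most $1+2/M$, so $R(x)=\rho(t)$ for large $M$. Taking $t=\tau$ finishes the proof. ∎

With equal weights, ties matter only at the boundary. The failure occurs under every tie-breaking rule when $\delta>\sqrt3/2$ in (a), or when $\tau<t\le1/3$ in (b).

### C. Proof of Theorem 4

By (5) and Lemma 1, $\Delta_{t_\delta}(x)>\varepsilon/m$. Lemma 4 shows that all selections are correct until the support is exhausted. If some $i\in\mathrm{supp}(x)$ has not been selected, then (7) gives

$$\|r^k\|\ge\gamma|x_i|-\varepsilon>\varepsilon.$$

Once all have been selected, $\|r^k\|\le\|v\|\le\varepsilon$. So OMP stops at the correct iteration.

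For optimality, use (11) with parameters $a,c$ chosen below, and let

$$x=(\varepsilon/\mu,0,0,M,0,\dots,0)^T.$$

For large $M$, we have $R(x)\le\rho(\ell)$, and OMP selects index $4$ first whenever $\|v\|\le\varepsilon$. Put $S=\{4\}$.

Suppose first that $\mu=\gamma/2$. Take $a=\delta$ and $c=0$, so that $\|P_S^\perp\alpha_1\|=\gamma$. With $v=-\varepsilon P_S^\perp\alpha_1/\gamma$, we get $\|r^1\|=\varepsilon$. Thus OMP stops before finding index $1$.

Now suppose that $\mu=m<\gamma/2$, and let $\phi$ attain the minimum in (4). From $m<\gamma/(2\cos\phi)$ we obtain $\gamma<\sin2\phi$, which is equivalent to $(1-\gamma\tan\phi)^2<\delta^2$. We can therefore take

$$c=1-\gamma\tan\phi,\qquad a=\sqrt{\delta^2-c^2}.$$

For $p=P_S^\perp(\alpha_1-\alpha_3)$, the entries of $G$ give

$$\|p\|^2=\gamma^2+(1-c)^2=\frac{\gamma^2}{\cos^2\phi},\qquad\langle p,\alpha_1\rangle=\|p\|^2-(1-c)=m\|p\|.$$

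With $v=-\varepsilon p/\|p\|$, it follows that $\langle r^1,\alpha_1-\alpha_3\rangle=\langle y,p\rangle=0$. Index $1$ ties with index $3$, so OMP either stops early or can select a wrong index. ∎

### D. Proof of Remark 3

A $q$-strongly-decaying signal satisfies $e_T<|x_{i(T)}|/(q-1)$ for every $T$. Hence $\Delta_{t_\delta}(x)>0$ when $q\ge1+1/t_\delta$, and Lemma 4 applies. Conversely, the signal (12) with $t=\tau$ and large $M$ is $(1/\tau)$-strongly-decaying, and OMP fails on it. ∎

### E. Proof of Proposition 1

Suppose that $S=\Lambda_k\subsetneq\mathrm{supp}(x)$ and that a wrong index $j$ can be selected next. Put $T=\mathrm{supp}(x)\setminus S$. Then $r^k=Az$, where $z$ is supported in $\mathrm{supp}(x)$ and $z_T=x_T$. Scale $x$ so that $\|z\|=1$, and write $\lambda=\|r^k\|^2>0$ and $h=|\langle r^k,\alpha_j\rangle|$. Then

$$\lambda=\Big\langle r^k,\sum_{i\in T}x_i\alpha_i\Big\rangle\le h\|x_T\|_1\le hR(x).$$

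Let $G$ be the Gram matrix on $\mathrm{supp}(x)\cup\{j\}$. The forms $G-(1-\delta)I$ and $(1+\delta)I-G$ are positive semidefinite. Applying the Cauchy–Schwarz inequality for each to $z$ and the $j$th coordinate vector gives

$$h^2\le\delta(\delta-|\lambda-1|).$$

Now $\delta-|\lambda-1|\le\lambda-(1-\delta)\le\lambda^2/(4(1-\delta))$, so $R(x)^2\ge4(1-\delta)/\delta$. If $\delta\le1/2$, we also have $\delta-|\lambda-1|\le\delta\lambda^2$, so $R(x)\ge1/\delta$. This proves sufficiency.

For optimality, let $G$ be the symmetric matrix of order $L+1$ with unit diagonal and

$$G_{il}=\frac{\lambda-1}{L-1},\qquad G_{i,L+1}=\frac\lambda L\qquad(i,l\le L,\ i\ne l).$$

For $L\ge4$, take $\lambda=1$. The nonzero eigenvalues of $G-I$ are then $\pm1/\sqrt L$. For $L=2,3$, take $\lambda=2L/(L+4)$. The eigenvalues of $G-I$ are then $-4/(L+4)$, $L/(L+4)$ and $(1-\lambda)/(L-1)$.

In each case $G^{1/2}\oplus I_K$ has the stated RIC. The signal whose first $L$ entries are one and whose other entries are zero has $R(x)=\sqrt L$. Its first $L+1$ correlations all equal $\lambda$, so OMP fails. ∎

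## IV. Conclusion

Normalizing the columns moves the RIC threshold for OMP on sufficiently decaying signals from $\sqrt2/2$ to $\sqrt3/2$. For $K\ge2$, a $4\times4$ Gram matrix shows that no fixed column weights do better. For unit-norm columns, the same family of matrices attains the noise threshold for fast decay and, when $K\ge3$ and $0.85\le\delta<\sqrt3/2$, the optimal bound on $R(x)$. For $\delta<0.85$, we have not determined the optimal bound on $R(x)$, except at the values listed in Proposition 1.

## Appendix I

### A. Proof of Lemma 1

Fix $T$ and scale so that $|x_{i(T)}|=1$. Then $\|x_T\|_2^2\le1+\min\{e_T,e_T^2\}$. If $e_T\ge1$, this gives $R(x)^2\ge1+e_T\ge2$, which is excluded. Hence $e_T<1$ and $\rho(e_T)\le R(x)\le\rho(\ell)$, so $e_T\le\ell$.

Return to the original scale. If $|T|=1$, the term in $\Delta_t(x)$ is at least $x_{\min}$. Otherwise it is at least $e_T(1/\ell-1/t)$, and $e_T\ge x_{\min}$. ∎

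### B. Proof of Lemma 2

For every scalar $b$, we have $p+b\alpha_j\in\alpha_i+H_{S\cup\{j\}}$. By (7) and (10),

$$\|p+b\alpha_j\|\ge\gamma,\qquad\mathrm{Re}\langle p,\alpha_j\rangle=\kappa-\|p\|^2.\tag{13}$$

In particular $p\ne0$. Define $\phi\in[0,\pi/2]$ by $|\langle p,\alpha_j\rangle|=\|p\|\sin\phi$. Minimizing over $b$ gives $\|p\|\cos\phi\ge\gamma$. Therefore

$$\frac\kappa{\|p\|}\ge\|p\|-\sin\phi\ge\frac\gamma{\cos\phi}-\sin\phi\ge m.$$

For the second assertion, let $\Pi=P_{\{i,l\}}$. Since $\alpha_i-p\in H_{S\cup\{j\}}$, (7) gives $\|\alpha_i-\Pi p\|\le\delta\|\alpha_i-p\|$. Squaring and rearranging,

$$\|\Pi p\|^2\le\delta^2(\|p\|^2-\gamma^2)+2\gamma^2\kappa-\gamma^4.\tag{14}$$

For real $b$, expanding (13) gives

$$(2b-1)(\|p\|^2-\gamma^2)\le b(2\kappa+b-2\gamma^2).$$

Choose $b=\gamma^2/(1-\omega)$. Then $2b-1=(1-2\omega)(1+\omega)/(1-\omega)>0$. Using $\delta^2=\omega(1+\omega)$, we obtain

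$$\delta^2(\|p\|^2-\gamma^2)\le\frac{2\omega\gamma^2\kappa}{1-2\omega}-\frac{\omega\gamma^4}{1-\omega}.$$

Substitution in (14) yields

$$\|\Pi p\|^2\le\frac{2(1-\omega)\gamma^2\kappa}{1-2\omega}-\frac{\gamma^4}{1-\omega}=\frac{\kappa^2}{\sigma^2}-\left(\frac\kappa\sigma-\frac{\gamma^2}{\sqrt{1-\omega}}\right)^2.$$

Thus $|\langle p,\alpha_l\rangle|\le\|\Pi p\|\le\kappa/\sigma$. ∎

### C. Proof of Lemma 3

By (p1), assume that $\langle p,\alpha_l\rangle$ is real and nonpositive. With the constants (8), put

$$f=a(\alpha_i+\tau\alpha_l)+\beta(\alpha_i-\alpha_j),\qquad g=a(\alpha_i+\tau\alpha_l)-\beta(\alpha_i-\alpha_j).$$

Since $a\beta=\omega$, polarization gives

$$4\omega\big(\kappa-\tau|\langle p,\alpha_l\rangle|\big)=\|P_S^\perp f\|^2-\|P_S^\perp g\|^2.\tag{15}$$

Let $f_0=(a+\beta)\alpha_i+a\tau\alpha_l$. Then $P_S^\perp f\in f_0+H_{S\cup\{j\}}$, so $\|P_S^\perp f\|\ge\gamma\|f_0\|$ by (7). By (15), it suffices to prove that $\gamma^2\|f_0\|^2\ge\|g\|^2$.

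By (9), $g=\tau(c\alpha_i+a\alpha_l)+\beta\alpha_j$. Write

$$X=\mathrm{Re}\langle c\alpha_i+a\alpha_l,\alpha_j\rangle,\qquad Y=ac\,\mathrm{Re}\langle\alpha_i,\alpha_l\rangle.$$

Because the columns have unit norm,

$$\|f_0\|^2=(a+\beta)^2+a^2\tau^2+\frac{2(a+\beta)\tau}{c}Y,\qquad\|g\|^2=\delta^2\tau^2+\beta^2+2\tau^2Y+2\beta\tau X.$$

Identities (18) and (19) of Appendix II now give

$$\gamma^2\|f_0\|^2-\|g\|^2=2\beta\tau(\delta^2-X+\chi Y),\qquad\chi=\frac{1+(1-u)^2(1+2u)}{u^2}.\tag{16}$$

The coefficient vectors $(c,a,\pm\delta)$ have squared norm $2\delta^2$, and

$$\|c\alpha_i+a\alpha_l\pm\delta\alpha_j\|^2=2\delta^2+2(Y\pm\delta X).$$

The RIC bound gives $|Y\pm\delta X|\le\delta^3$ for both signs. Hence

$$|X|+|Y|/\delta\le\delta^2.\tag{17}$$

Finally, $\delta\ge0.85$ implies $\omega\ge0.486$ and $0.94\le u<1$. Therefore

$$0<\chi\le\frac{1.0108}{0.8836}<1.15<\frac2{\sqrt3}<\frac1\delta.$$

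By (17), the right side of (16) is nonnegative. ∎

### D. Proof of Lemma 4

Put $S=\Lambda_k$, $T=\mathrm{supp}(x)\setminus S$ and $i=i(T)$. Fix $j\notin\mathrm{supp}(x)$. By (p1), assume that $x_i>0$ and $\langle r^k,\alpha_j\rangle\ge0$. Define $p$ and $\kappa$ by (10). Since $r^k=P_S^\perp y$ and $p\perp H_S$, Lemmas 2 and 3 give

$$\begin{aligned}
|\langle r^k,\alpha_i\rangle|-|\langle r^k,\alpha_j\rangle|
&\ge\mathrm{Re}\langle y,p\rangle\\
&\ge x_i\kappa-\sum_{l\in T\setminus\{i\}}|x_l|\,|\langle p,\alpha_l\rangle|-\varepsilon\|p\|\\
&\ge\kappa\Delta_t(x)-\varepsilon\|p\|\\
&\ge\big(m\Delta_t(x)-\varepsilon\big)\|p\|>0.
\end{aligned}$$

All indices involved belong to $\mathrm{supp}(x)\cup\{j\}$, so the cardinality assumptions of the lemmas hold. The correlations on $S$ vanish. Thus every maximizing index lies in $T$. ∎

## Appendix II

We verify the identities for the constants (8). Since $\gamma^2=1-\omega-\omega^2$,

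$$1-c=\frac{\gamma^2}{1-\omega},\qquad c+\omega=u,\qquad c=u\omega=\frac{u^2}{1+u}.$$

These give $a^2=u(1-c)$, while $a\tau=(1-2\omega)/(1-\omega)=1-u$. Hence $a(a-c\tau)=u-c=\omega$. Also

$$a^2+c^2=\frac{\omega-\omega^2-\omega^3+\omega^4}{(1-\omega)^2}=\omega+\omega^2=\delta^2.$$

This proves (9).

Next, $\gamma a=\sqrt\omega\,(1-c)$ and $\gamma\beta=\sqrt\omega\,(1-\omega)$. It follows that $\gamma(a+\beta)=\sqrt\omega\,(2-u)$ and $\beta+\tau=\gamma/\sqrt\omega$. Consequently,

$$\begin{aligned}
\gamma^2\big[(a+\beta)^2+a^2\tau^2\big]&=\frac{\omega(2-3\omega)^2+\gamma^2(1-2\omega)^2}{(1-\omega)^2}=1+\omega-4\omega^2,\\
\delta^2(\beta+\tau)^2+\gamma^2\beta^2&=(1+\omega)\gamma^2+\omega(1-\omega)^2=1+\omega-4\omega^2.
\end{aligned}$$

Equating the left sides gives

$$\gamma^2\big[(a+\beta)^2+a^2\tau^2\big]-\delta^2\tau^2-\beta^2=2\delta^2\beta\tau.\tag{18}$$

Finally, multiplying the numerator and denominator below by $a$ gives

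$$\frac{\gamma^2(a+\beta)-c\tau}{c\beta}=\frac{(1-c)(2-u)-u(1-u)}{c}=\frac{2-3u^2+2u^3}{u^2}=\chi.\tag{19}$$
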